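\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,xspace}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}

\newcommand{\fpt}{\ensuremath{\mathsf{FPT}}\xspace}
\newcommand{\wone}{\ensuremath{\mathsf{W[1]}}\xspace}
\newcommand{\divsup}{\textsc{Div-$k$-Supplier}\xspace}
\newcommand{\fairsup}{\textsc{Fair-$k$-Supplier}\xspace}
\newcommand{\ksup}{\textsc{$k$-Supplier}\xspace}
\newcommand{\divcen}{\textsc{Div-$k$-Center}\xspace}
\newcommand{\M}{\mathcal{M}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\para}[1]{\smallskip\noindent\textbf{#1}}

\title{Diversity-aware $k$-supplier: exact parameterized approximation thresholds for Hamming and other stable additive metrics}
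\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the diversity-aware $k$-supplier problem. One must choose $k$ facilities, subject to lower and upper bounds on $t$ possibly intersecting groups, so as to minimize the largest distance from a client to its nearest chosen facility. In general metrics, the best ratio achievable in $\fpt(k+t)$ time is $3$, assuming $\fpt\neq\wone$. For Hamming and $\ell_1$ metrics of unbounded dimension, it was known to lie between $3/2$ and $3$. We show that the threshold is
\[
\frac{29+8\sqrt2}{23}\approx 1.7528 .
\]
Every larger ratio is achieved by a deterministic $\fpt(k+t)$ algorithm, and every smaller ratio is \wone-hard, even without groups. For metrics of negative type, the threshold is $9/5$. Both results follow from a general theorem. If a class of metrics is \emph{additive} (essentially, closed under weighted sums) and \emph{stable} (its balls have bounded Littlestone dimension at every margin), then its threshold equals a single geometric invariant, which we call the \emph{fork constant}. The algorithm remains fixed-parameter tractable when $t$ is replaced by the largest number of groups that contain one facility.
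\end{abstract}

\section{Introduction}

A representative committee has two duties. Its composition should reflect the overlapping demographic groups of a population, and everyone should find in it a member whose views are close to their own. Diversity-aware clustering models the first duty by quotas on groups of facilities, and the second by a clustering objective~\cite{TOG21,TGOO22,TGOG24}. The $k$-supplier objective measures the distance of the worst-represented person from the committee.

In this application, distances are seldom arbitrary. If views are answers to a questionnaire, one counts disagreements and obtains the Hamming distance. Rankings are compared by the Kendall or footrule distance, and approval sets by the Jaccard distance. All of these are $\ell_1$ metrics, usually of high dimension. More generally, a dissimilarity is often a sum of contributions from separate issues. It is natural to ask how much this structure helps.

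With intersecting groups, even finding a feasible committee is $\mathsf{NP}$-hard. Thejaswi et al.~\cite{TGOG24} therefore allow time $f(k,t)\cdot n^{O(1)}$, written $\fpt(k+t)$, where $k$ is the committee size and $t$ is the number of groups. They obtain a $5$-approximation for the supplier objective, and point out that the coresets they use for $k$-median and $k$-means are not available for it. They ask for ratio $3$, and for ratio $2$ when clients and facilities coincide. They also suggest that restricted metrics should admit better guarantees. Gadekar et al.~\cite{GGT25} achieved ratio $3$, which is optimal in general metrics. For $\ell_1$ metrics we know of no better published ratio, and the strongest lower bound we know is $3/2$~\cite{Abbasi24}.

We close this gap by identifying the configuration that makes the problem hard. A \emph{fork} is a long list of candidates, each of whom fails two clients of their own. All other candidates serve these two clients well, and the two are well separated from each other. The \emph{fork constant} $\varphi(\M)$ of a class $\M$ of metrics measures how badly the candidates can fail in arbitrarily long forks (Definition~\ref{def:fork}). For ratios above this constant, we can arrange that each center needs help from at most one other center, and dynamic programming finds a solution. Below it, a center can depend on two others, which in an additive class is enough to encode the clique problem. Our contributions are the following; see also Table~\ref{table:summary}.

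\begin{itemize}
\item For every additive class $\M$ (Definition~\ref{def:additive}), approximating $k$-supplier within any ratio below $\varphi(\M)$ is \wone-hard with respect to $k$, even without groups (Theorem~\ref{thm:hard}).

\item For every stable class $\M$ (Definition~\ref{def:stable}) and every fixed $\epsilon>0$, we give a deterministic $(\varphi(\M)+\epsilon)$-approximation for diversity-aware $k$-supplier. It meets all quotas exactly and uses only pairwise distances. It runs in $\fpt(k+\mu)$ time, where $\mu$ bounds the number of groups that contain any one facility (Theorem~\ref{thm:alg}).

\item The $\ell_1$ metrics and the metrics of negative type form stable additive classes, with fork constants $(29+8\sqrt2)/23$ and $9/5$. Assuming $\fpt\ne\wone$, these are their approximation thresholds. The first is also the threshold for the Hamming, Kendall, footrule and Jaccard distances in unbounded dimension (Corollary~\ref{cor:threshold}).
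\end{itemize}

Section~\ref{sec:related} reviews related work. Section~\ref{sec:problems} defines the problems and computes the two fork constants. Section~\ref{sec:complexity} proves hardness and Section~\ref{sec:algorithms} presents the algorithm. Sections~\ref{sec:limitations} and~\ref{sec:conclusions} discuss open problems and conclude.

\section{Related work}\label{sec:related}

Hochbaum and Shmoys~\cite{HS86} gave an optimal polynomial-time $3$-approximation for $k$-supplier. In general metrics, $\fpt(k)$ time does not improve this ratio unless $\fpt=\mathsf{W[2]}$~\cite{GJ23}. In polynomial time, Hamming structure does not improve it either unless $\mathsf P=\mathsf{NP}$: the indicator vectors of the vertices and edges of a graph encode vertex cover with distances $1$ and $3$.

Diversity-aware clustering was introduced by Thejaswi et al.~\cite{TOG21}. Its $k$-median and $k$-means versions admit $\fpt(k+t)$ approximations with ratios $1+2/e+\epsilon$ and $1+8/e+\epsilon$~\cite{TGOO22,TGOG24}, and approximation schemes in Euclidean space~\cite{Zhang24}. Earlier geometric improvements for the supplier and center objectives also concern Euclidean space. They include the polynomial-time ratio $1+\sqrt3$ of Nagarajan et al.~\cite{NSS20} and the parameterized algorithms of Lin et al.~\cite{Lin26} for fair $k$-center.

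The closest work is that of Abbasi et al.~\cite{Abbasi24}. They obtain an \fpt ratio slightly below $3^z$ for robust $(k,z)$-clustering in discrete Euclidean space. They also prove that discrete $k$-center in $\ell_q$, for integer $q$, is \wone-hard to approximate below $(3/2)^{1/q}$. Our Hamming construction follows theirs in using equidistant code words.

Branching on the optimal center that serves an uncovered client goes back to B\u{a}doiu et al.~\cite{BHI02}. The depth of this branching is controlled by the $\epsilon$-scatter dimension of Abbasi et al.~\cite{Abbasi23}, a metric relative of the semi-ladders of Fabia\'nski et al.~\cite{FPST19}. That analysis cannot beat ratio $2$ in Hamming space, where Hadamard code words and their complements form arbitrarily long semi-ladders. We control the depth by mistake bounds from online learning instead~\cite{Littlestone88,Novikoff62}. The term \emph{stable} comes from model theory and Banach space theory~\cite{KM81}, and Lemma~\ref{lem:half} is modeled on the polynomial Ramsey bounds for stable graphs~\cite{MS14}. To handle quotas, we combine the constraint patterns of~\cite{TGOO22,TGOG24} with color coding~\cite{AYZ95,NSS95}.

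\section{Diversity-aware clustering problems and metric classes}\label{sec:problems}

All metric spaces are finite, and distinct points may be at distance zero. Input distances are rational, and $n$ denotes the size of the input.

\begin{problem}[\divsup]
The input consists of a metric space $(U,d)$, clients $C\subseteq U$, facilities $F\subseteq U$, an integer $k\ge1$, and $t$ groups $G\subseteq F$ with integer bounds $0\le\alpha_G\le\beta_G$. A set $S\subseteq F$ is \emph{feasible} if $|S|=k$ and $\alpha_G\le|S\cap G|\le\beta_G$ for every group $G$. The goal is a feasible set of minimum cost $\max_{c\in C}\min_{x\in S}d(c,x)$.
\end{problem}

The special cases with disjoint groups, with no groups, and with $C=F$ are \fairsup, \ksup and \divcen, respectively. We write $\mu$ for the least positive integer such that every facility lies in at most $\mu$ groups.

\subsection{Additive classes, stable classes and forks}

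\begin{definition}\label{def:additive}
A class $\M$ of metric spaces is \emph{additive} if it contains a space with a nonzero distance and has the following closure properties.
\begin{enumerate}
\item[(i)] If $(U,d)\in\M$ and $f\colon U'\to U$ is any map from a finite set, then the \emph{pullback} $(U',d(f(\cdot),f(\cdot)))$ is in $\M$.
\item[(ii)] If $(U,d),(U,d')\in\M$ and $\lambda,\lambda'\ge0$, then $(U,\lambda d+\lambda'd')\in\M$.
\end{enumerate}
\end{definition}

An additive class is closed under subspaces, and under Cartesian products with the sum metric. A \emph{cut metric} splits the points into two sides, with distance $1$ across and $0$ within a side. The $\ell_1$ metrics are exactly the nonnegative combinations of cut metrics~\cite{DL97}, so they form the smallest additive class. A metric has \emph{negative type} if $d(x,y)=\|e(x)-e(y)\|_2^2$ for some map $e$ into Euclidean space. These metrics also form an additive class, which therefore contains the $\ell_1$ metrics.

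Fix a radius $r>0$ and a margin $\eta>0$. We say that $x$ is \emph{near} $c$ if $d(x,c)\le r$, and \emph{far} from $c$ if $d(x,c)>(1+\eta)r$. For $X\subseteq U$, let $X_c^+$ and $X_c^-$ be the sets of points of $X$ that are near $c$ and far from $c$, respectively. Put $\rank(\emptyset)=-1$. For $X\ne\emptyset$, put
\[
\rank(X)=\max_c\bigl(1+\min\{\rank(X_c^+),\rank(X_c^-)\}\bigr),
\]
where $c\in U$ ranges over the points for which both sets are nonempty, and the maximum is $0$ if there are none. This is the Littlestone dimension with a margin. It is monotone under inclusion.

\begin{definition}\label{def:stable}
A class $\M$ is \emph{stable} if for every $\eta>0$ there is an integer $D(\eta)$ such that $\rank(U)\le D(\eta)$ for all $(U,d)\in\M$ and all $r>0$.
\end{definition}

\begin{definition}\label{def:fork}
Let $\rho>1$ and $r>0$. A \emph{$\rho$-fork} of length $N$ at scale $r$ is a sequence of triples of points $(a_u,p_u,q_u)$, $u\in[N]$, such that
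\begin{enumerate}
\item[(F1)] $d(a_u,p_u)\ge\rho r$ and $d(a_u,q_u)\ge\rho r$ for all $u$;
\item[(F2)] $d(p_u,q_u)\ge(\rho-1)r$ for all $u$;
\item[(F3)] $d(a_u,p_v)\le r$ and $d(a_u,q_v)\le r$ for all $u\ne v$.
\end{enumerate}
The \emph{fork constant} $\varphi(\M)$ is the supremum of all $\rho$ such that $\rho$-forks of every length occur in members of $\M$. It is $1$ if there is no such $\rho$.
\end{definition}

In a fork of length at least $3$, condition (F3) and the triangle inequality bound every distance by $3r$. Hence $\varphi(\M)\le3$.

\subsection{Two fork constants}

\begin{proposition}\label{prop:values}
The class of $\ell_1$ metrics has fork constant $(29+8\sqrt2)/23$. The class of metrics of negative type has fork constant $9/5$. If $\M$ is either class, every $\rho$-fork of length $N\ge3$ in a member of $\M$ has $\rho\le\varphi(\M)+6/N$.
\end{proposition}

\begin{proof}
\emph{Upper bounds.} Let $\sigma=2$ for negative type. For $\ell_1$, let $\sigma=(5+4\sqrt2)/7$, the positive root of $7\sigma^2-10\sigma-1$. Given any $N$ triples, define
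\[
T_u=d(p_u,q_u)+\sigma\bigl(d(a_u,p_u)+d(a_u,q_u)\bigr)-\frac{2\sigma}{N}\sum_{v\in[N]}\bigl(d(a_v,p_u)+d(a_v,q_u)\bigr).
\]
We claim that $\sum_uT_u\le0$.

For negative type, identify the points with their images under $e$, translated so that $\sum_va_v=0$. Then $\sum_vd(a_v,y)=N\|y\|^2+\sum_v\|a_v\|^2$ for every $y$. Expanding the squares gives
\[
\sum_uT_u=-\sum_u\|p_u+q_u+2a_u\|^2\le0 .
\]

For $\ell_1$, the claim is linear in $d$, so it suffices to consider a cut metric. Suppose that the side containing $a_u$ holds a fraction $w$ of $a_1,\dots,a_N$. According to whether zero, one or two of $p_u,q_u$ lie on the other side, $T_u$ equals
\[
-4\sigma(1-w),\qquad 1-\sigma,\qquad\text{or}\qquad 2\sigma(1-2w).
\]
Let the two sides hold fractions $m\le1/2$ and $1-m$. Since $\sigma>1$,
\[
\frac1N\sum_uT_u\le 2\sigma m(1-2m)-(1-m)\min\{4\sigma m,\ \sigma-1,\ 2\sigma(1-2m)\}.
\]
If the minimum is the first or third entry, the right-hand side is nonpositive because $0\le m\le1/2$. If it is the second, the right-hand side is
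\[
-\bigl(4\sigma m^2-(3\sigma-1)m+\sigma-1\bigr).
\]
The quadratic in parentheses has discriminant $-(7\sigma^2-10\sigma-1)=0$, so it is nonnegative. This proves the claim.

In a $\rho$-fork at scale $1$ we have $T_u\ge\rho-1+2\sigma\rho(1-2/N)-4\sigma$ for every $u$. With the claim and $\rho\le3$, this gives
\[
\rho\le\frac{4\sigma+1}{2\sigma+1}+\frac6N .
\]
For our two choices of $\sigma$, the first fraction equals $9/5$ and $(29+8\sqrt2)/23$.

\emph{Forks of negative type.} Take orthonormal vectors $z,e_1,\dots,e_N$ and put
\[
a_u=\sqrt2e_u,\qquad p_u=-\sqrt2e_u+z,\qquad q_u=-\sqrt2e_u-z .
\]
Let $d$ be the squared Euclidean distance. For $u\neq v$,
\begin{gather*}
d(a_u,a_v)=d(p_u,p_v)=d(p_u,q_u)=4,\\
d(a_u,p_v)=5,\qquad d(p_u,q_v)=8,\qquad d(a_u,p_u)=9,
\end{gather*}
and the same holds with $p$ and $q$ exchanged. Only a triangle with sides $4,4,9$ could violate the triangle inequality. There is none, because all points at distance $4$ from a point $a_u$ have the form $a_v$. Thus $d$ is a metric, and the triples form a $(9/5)$-fork at scale $5$.

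\emph{Forks in Hamming space.} Fix a dyadic rational $m$ with $0<m<1-1/\sqrt2$. Let $\mathbb F$ be a finite field of characteristic two such that $|\mathbb F|\ge N$ and $m|\mathbb F|$ is an integer. Choose subsets $Y,W\subseteq\mathbb F$ of densities $1/2$ and $m$. For $u\in\mathbb F$, define binary vectors indexed by $(b,b')\in\mathbb F^2$:
\[
y_u(b,b')=[\,bu+b'\in Y\,],\qquad w_u(b,b')=[\,bu+b'\in W\,].
\]
Writing a bar for complementation, put
\[
a_u=(y_u,y_u,w_u,w_u),\qquad p_u=(\bar y_u,\bar y_u,\bar w_u,0),\qquad q_u=(\bar y_u,\bar y_u,0,\bar w_u).
\]
For $u\ne v$, the map $(b,b')\mapsto(bu+b',bv+b')$ is a bijection of $\mathbb F^2$. Hence the Hamming distances, in units of $|\mathbb F|^2$, are
\begin{gather*}
d(a_u,p_u)=d(a_u,q_u)=3+m,\qquad d(p_u,q_u)=2-2m,\\
d(a_u,p_v)=d(a_u,q_v)=1+m^2+(1-m)^2+m=2-m+2m^2 .
\end{gather*}
Take $r=2-m+2m^2$ and $\rho=(3+m)/r$. Condition (F2) becomes $2m^2-4m+1\ge0$, which holds by the choice of $m$. As $m\to1-1/\sqrt2$, the ratio $\rho$ tends to $(4\sqrt2-1)/(4\sqrt2-3)=(29+8\sqrt2)/23$.
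\end{proof}

\section{Computational complexity}\label{sec:complexity}

We now show that long forks make the problem hard in every additive class. Stability is not needed here. The reduction requires forks that can be written down efficiently.

\begin{lemma}\label{lem:explicit}
Fix an additive class $\M$ and $1<\rho<\varphi(\M)$. Given $N$, one can compute in time $N^{O(1)}$ a member of $\M$ with rational distances, together with a $\rho$-fork of length $N$ in it that satisfies \emph{(F3)} with equality. For the class of $\ell_1$ metrics, the points can be binary vectors under the Hamming distance.
\end{lemma}

For $\ell_1$ and for negative type, the constructions in Proposition~\ref{prop:values} prove the lemma. The general case is proved in Appendix~\ref{app:explicit}.

\begin{theorem}\label{thm:hard}
Fix an additive class $\M$ and $1<\rho<\varphi(\M)$. Given a \ksup instance whose metric is in $\M$ and a radius $r>0$, it is \wone-hard with respect to $k$ to distinguish optimum at most $r$ from optimum at least $\rho r$. For $\rho<(29+8\sqrt2)/23$, this holds for binary vectors under the Hamming distance.
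\end{theorem}

\begin{proof}
We reduce from multicolored clique. The input is a graph whose vertex set $[N]$ is partitioned into $V_1,\dots,V_\ell$. Deciding whether it has a clique with one vertex in each part is \wone-hard with respect to $\ell$~\cite{Cygan15}. We may assume that $\ell\ge2$ and that every two parts are joined by an edge.

\para{Construction.} Let $X$ be the space from Lemma~\ref{lem:explicit}, with fork indices $0,1,\dots,N$, scaled so that $r=1$. We use two facts about it.
\begin{enumerate}
\item[(D1)] Every $a_u$ is at distance at least $1$ from every $p_v$ and $q_v$.
\item[(D2)] Any two of $a_0,\dots,a_N$ are at distance at least $\rho-1$, and so are any two of $p_0,q_0,\dots,p_N,q_N$.
\end{enumerate}
Fact (D1) follows from (F1) and equality in (F3). For (D2), the pair $p_u,q_u$ is covered by (F2). If $u\ne v$, then $d(a_u,a_v)\ge d(a_u,p_u)-d(a_v,p_u)\ge\rho-1$. Likewise, $d(y,z)\ge d(a_u,y)-d(a_u,z)\ge\rho-1$ for $y\in\{p_u,q_u\}$ and $z\in\{p_v,q_v\}$.

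The instance is a subspace of $\{0,1\}^\ell\times X^\ell$ with the sum metric, so its metric is in $\M$. We view the first factor as a subset of $[\ell]$ and call it the \emph{location}. Write $\langle I\mid i:y\rangle$ for the point at location $I$ whose $i$-th component in $X^\ell$ is $y$. Every component that is not specified equals $a_0$. For all $i\neq j$, the facilities are
\begin{align*}
Y_i(u)&=\langle\{i\}\mid i:p_u\rangle &&(u\in V_i),\\
A_{ij}(u)&=\langle\{i,j\}\mid i:a_u\rangle &&(u\in V_i),\\
B_{ij}(u,v)=B_{ji}(v,u)&=\langle\{i,j\}\mid i:q_u,\ j:q_v\rangle &&(u\in V_i,\ v\in V_j\text{ adjacent}),
\end{align*}
and the clients are
\begin{align*}
Z_i&=\langle\{i\}\mid i:a_0\rangle,\\
P_{ij}(u)&=\langle\{i,j\}\mid i:p_u\rangle &&(u\in V_i\cup\{0\}),\\
Q_{ij}(u)&=\langle\{i,j\}\mid i:q_u\rangle &&(u\in V_i).
\end{align*}
Set $k=\ell+3\binom\ell2$. The construction takes polynomial time.

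\para{Distances.} We claim that the following client--facility pairs are at distance $1$, and that all others are at distance at least $\rho$:
\begin{center}
\begin{tabular}{ll}
\toprule
Client & Facilities at distance $1$\\
\midrule
$Z_i$ & every $Y_i(v)$\\
$P_{ij}(u)$ & every $A_{ij}(v)$ with $v\ne u$, and $Y_i(u)$ if $u\ne0$\\
$Q_{ij}(u)$ & every $A_{ij}(v)$ with $v\ne u$, and every $B_{ij}(u,v)$\\
\bottomrule
\end{tabular}
\end{center}
Recall that $\rho\le3$. The client $Z_i$ is at distance $1$ from $Y_i(v)$, and $2+1$ from $Y_j(v)$ for $j\neq i$. Its distance is at least $1+(\rho-1)$ from any $A$-facility, and at least $1+2$ from any $B$-facility.

Now consider a client $\langle\{i,j\}\mid i:y\rangle$ with $y\in\{p_u,q_u\}$.
\begin{itemize}
\item Its distance to $Y_i(v)$ is $1+d(y,p_v)$, and to $B_{ij}(v,w)$ it is $d(y,q_v)+1$. By (D2), these are at least $\rho$ except in the listed cases.
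\item Its distance to $A_{ij}(v)$ is $d(y,a_v)$, which is $1$ for $v\ne u$ and at least $\rho$ for $v=u$.
\item Its distance to $A_{ji}(v)$ is $d(y,a_0)+d(a_0,a_v)\ge1+(\rho-1)$.
\item Its distance to $Y_l(v)$ with $l\ne i$ is at least $3$. The location, component $i$ and component $l$ each contribute at least $1$.
\item Its distance to an $A$- or $B$-facility at another location is at least $3$. The location contributes at least $2$. For an $A$-facility, component $i$ contributes at least $1$. For a $B$-facility, some component other than $i$ does.
\end{itemize}

\para{Completeness.} Given a clique $u_1,\dots,u_\ell$, open all facilities $Y_i(u_i)$, $A_{ij}(u_i)$ and $B_{ij}(u_i,u_j)$. These are $k$ facilities, and by the table every client is at distance $1$ from one of them.

\para{Soundness.} Suppose that $k$ open facilities have cost less than $\rho$. The client $Z_i$ forces an open facility $Y_i(\cdot)$, and $P_{ij}(0)$ forces an open facility $A_{ij}(\cdot)$. If only two facilities were open at location $\{i,j\}$, they would be some $A_{ij}(u)$ and $A_{ji}(v)$, leaving $Q_{ij}(u)$ unserved. So each such location has at least three. By the choice of $k$, it has exactly three, and each location $\{i\}$ has exactly one, say $Y_i(u_i)$.

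At location $\{i,j\}$, one of the families $A_{ij}$ and $A_{ji}$ has exactly one open member, say $A_{ij}(u)$. Then $Q_{ij}(u)$ forces an open $B$-facility. The three open facilities therefore have the form $A_{ij}(u)$, $A_{ji}(v)$ and $B_{ij}(u',v')$. The clients $Q_{ij}(u)$ and $Q_{ji}(v)$ force $(u',v')=(u,v)$. The clients $P_{ij}(u)$ and $P_{ji}(v)$ force $(u,v)=(u_i,u_j)$. Hence $u_i$ and $u_j$ are adjacent, and $u_1,\dots,u_\ell$ is a clique.

For the Hamming statement, keep the fork at its integer scale $r$ and repeat each location bit $r$ times.
\end{proof}

\section{Parameterized approximation algorithms}\label{sec:algorithms}

\para{Overview.} We first replace the quotas by $k$ lists and seek one facility from each list (Section~\ref{sec:patterns}). For each unknown optimal center, an online learner predicts the clients near it. The learner can make only a bounded number of mistakes (Section~\ref{sec:learning}). If a client belongs to no prediction, we can guess a mistake. We can also guess one if an optimal center badly fails two well-separated clients in its prediction; this uses the absence of long forks (Section~\ref{sec:half}). When neither case applies, a dynamic program finds a good solution (Section~\ref{sec:main}).

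\subsection{Enumerating feasible constraint patterns}\label{sec:patterns}

Put $s=k(\mu+1)$. A \emph{transversal} of lists $L_1,\dots,L_k\subseteq F$ is a tuple in $L_1\times\dots\times L_k$.

\begin{lemma}\label{lem:lists}
In time $2^{O(s\log s)}n^{O(1)}$, one can compute a collection of tuples $(L_1,\dots,L_k)$ with two properties. Every transversal consists of $k$ distinct facilities that form a feasible set. Every feasible set, suitably ordered, is a transversal of some tuple in the collection.
\end{lemma}

\begin{proof}
For each facility $x$, add the group $\{x\}$ with bounds $0$ and $1$. A set of $k$ facilities now meets at most $s$ groups. By~\cite{NSS95}, one can construct in time $2^{O(s)}n^{O(1)}$ a family of maps from the groups to $[s]$ such that every set of at most $s$ groups is mapped injectively by some member.

Enumerate every map $h$ in this family and all sets $K_1,\dots,K_k\subseteq[s]$ of size at most $\mu+1$. There are at most $(s+1)^s$ choices of the sets. Put $\nu(G)=|\{i:h(G)\in K_i\}|$, and discard the choice if $\nu(G)<\alpha_G$ for some $G$. Otherwise, let $L_i$ consist of the facilities $x$ such that
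\begin{enumerate}
\item[(a)] every group $G\ni x$ has $h(G)\in K_i$ and $\nu(G)\le\beta_G$; and
\item[(b)] every group $G$ with $\alpha_G>0$ and $h(G)\in K_i$ contains $x$.
\end{enumerate}
Consider a transversal and count its entries in a group $G$, with multiplicity. By (a), the count is zero or is at most $\nu(G)\le\beta_G$. The singleton groups thus make the entries distinct. If $\alpha_G>0$, the count is at least $\nu(G)\ge\alpha_G$ by (b).

Conversely, let $S=\{x_1,\dots,x_k\}$ be feasible. Choose $h$ injective on the groups that meet $S$; these include all groups with $\alpha_G>0$. Let $K_i=\{h(G):x_i\in G\}$. For a group $G$ that meets $S$, we have $h(G)\in K_i$ if and only if $x_i\in G$, and so $\nu(G)=|S\cap G|$. This choice is therefore kept, and $x_i\in L_i$ for all $i$.
\end{proof}

\subsection{Learning a cluster from mistakes}\label{sec:learning}

Fix $(U,d)$, $r$ and $\eta$. A \emph{learner} assigns a set $H(\tau)\subseteq U$ to every finite sequence $\tau$ of points. A point $c$ is a \emph{mistake for $x$ after $\tau$} if
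\[
c\notin H(\tau)\text{ and $x$ is near $c$},\qquad\text{or}\qquad c\in H(\tau)\text{ and $x$ is far from $c$}.
\]
A \emph{mistake sequence for $x$} is a sequence in which each entry is a mistake for $x$ after the preceding entries. The learner has \emph{mistake bound} $M$ if no $x\in U$ has a mistake sequence longer than $M$. We write $\tau c$ for $\tau$ followed by $c$. The next lemma adapts the classical arguments of Littlestone~\cite{Littlestone88} and Novikoff~\cite{Novikoff62}.

\begin{lemma}\label{lem:learner}
The following statements hold.
\begin{enumerate}
\item[(i)] If $\rank(U)\le D$, there is a learner with mistake bound $D$ that takes time $n^{O(D+1)}$ per step.
\item[(ii)] If some learner has mistake bound $M$, then $\rank(U)\le M$.
\item[(iii)] If $d$ has negative type and $\eta\le1$, there is a polynomial-time learner with mistake bound $1+224/\eta^2$ that uses only pairwise distances.
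\end{enumerate}
In particular, the metrics of negative type and the $\ell_1$ metrics form stable classes.
\end{lemma}

\begin{proof}
(i) Maintain a set $X$, initially $U$, and predict $H=\{c:\rank(X_c^+)=\rank(X)\}$. When $c$ is appended, replace $X$ by $X_c^-$ if $c\in H$, and by $X_c^+$ otherwise. Along a mistake sequence for $x$, the set $X$ always contains $x$. Its rank drops at every step, because $X_c^+$ and $X_c^-$ cannot both have the rank of a nonempty $X$. Ranks are computed by a recursion of depth at most $D$ with $2|U|$ branches.

(ii) Start with $X=U$ and the empty sequence $\tau$. While $\rank(X)>0$, take a point $c$ that attains the maximum in the definition of rank. Replace $X$ by $X_c^-$ if $c\in H(\tau)$, and by $X_c^+$ otherwise. Then append $c$ to $\tau$. The rank drops by at most one per step, and $\tau$ remains a mistake sequence for every point of the nonempty set $X$.

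(iii) Scale so that $r=1$. Predict $\emptyset$ on the empty sequence. Let $o$ be the first entry of the sequence, and translate the embedding so that $e(o)=0$. Define
\[
\psi(c)=\bigl(e(c),\,d(c,o),\,1\bigr),\qquad w_x=\bigl(2e(x),\,-1,\,1+\eta/2-d(x,o)\bigr).
\]
Then $\langle w_x,\psi(c)\rangle=1+\eta/2-d(x,c)$. Starting from $w=0$, predict
\[
H=\{c:\ d(c,o)\le2\text{ and }\langle w,\psi(c)\rangle>0\}.
\]
For each later entry $c$, subtract $\psi(c)$ from $w$ if $c\in H$, and add it otherwise. All inner products that the learner needs follow from $2\langle e(c),e(c')\rangle=d(c,o)+d(c',o)-d(c,c')$.

Along a mistake sequence for $x$ we have $d(x,o)\le1$, so $\|w_x\|^2\le8$. Each later entry $c$ is near $x$ or lies in $H$. In both cases $d(c,o)\le2$, so $\|\psi(c)\|^2\le7$. Each update therefore increases $\|w\|^2$ by at most $7$, and increases $\langle w,w_x\rangle$ by at least $\eta/2$. After $j$ updates, Cauchy--Schwarz gives $j\eta/2\le\sqrt{56j}$. Hence $j\le224/\eta^2$.
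\end{proof}

\begin{remark}
Stable additive classes need not have negative type. Fix any finite metric $(\Sigma,\delta)$ on the possible answers to a question, with distances between distinct answers in $[1,\Delta]$. The weighted sums $d(x,y)=\sum_j\lambda_j\delta(x_j,y_j)$ over any number of questions form an additive class. To see that it is stable, index coordinates by pairs $(j,b)$ with $b\in\Sigma\setminus\{o_j\}$, and set
\[
e(c)_{j,b}=\sqrt{\lambda_j}\,[c_j=b],\qquad e'(x)_{j,b}=\sqrt{\lambda_j}\,\bigl(\delta(x_j,o_j)+\delta(b,o_j)-\delta(x_j,b)\bigr).
\]
Then $\langle e'(x),e(c)\rangle=d(x,o)+d(c,o)-d(x,c)$, while $\|e(c)\|^2\le d(c,o)$ and $\|e'(x)\|^2\le4|\Sigma|\Delta\,d(x,o)$. Using $e'(x)$ in place of $2e(x)$ in the proof of \emph{(iii)} gives mistake bound $O(|\Sigma|\Delta/\eta^2)$.
\end{remark}

\subsection{Bounding one-sided forks}\label{sec:half}

A \emph{half-fork} is defined like a fork, except that (F3) is required only for $v<u$. Our algorithm produces half-forks. Stability lets us extract forks from them.

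\begin{lemma}\label{lem:half}
Let $\gamma>1+\eta$. Suppose that $\rank(U)\le D$ for radius $r$ and margin $\eta$, and that $(U,d)$ contains no $\frac{\gamma}{1+\eta}$-fork of length $N_0$. Then every $\gamma$-half-fork at scale $r$ has length less than $(2N_0+1)^{D+1}$.
\end{lemma}

\begin{proof}
For a set $J$ of indices of the half-fork, write $\rank(J)$ for the rank of $\{a_u:u\in J\}$. We prove by induction on $j\ge-1$ that $\rank(J)\le j$ implies $|J|<(2N_0+1)^{j+1}$. For $j=-1$, the set $J$ is empty.

Let $j\ge0$ and $g=(2N_0+1)^j$. Suppose that $\rank(J)\le j$ and $|J|\ge(2N_0+1)g$. Let $J'$ consist of the $g$ largest indices of $J$. By induction, $\rank(J')\ge j$.

Take $v\in J\setminus J'$ and $c\in\{p_v,q_v\}$. Every $a_u$ with $u\in J'$ is near $c$. The set of $u\in J$ with $a_u$ far from $c$ must then have rank at most $j-1$, since otherwise $\rank(J)\ge j+1$. By induction, this set has fewer than $g$ elements.

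Now repeatedly select the largest remaining index $v$ of $J\setminus J'$, and delete all $u$ for which $a_u$ is far from $p_v$ or from $q_v$. A round deletes $v$ itself and fewer than $2g$ indices in total. So at least $N_0$ indices are selected.

For selected $u\ne v$, the point $a_u$ is within $(1+\eta)r$ of both $p_v$ and $q_v$. For $u>v$ this follows from the definition of a half-fork. For $u<v$ it holds because $u$ survived the round of $v$. Since also $(\gamma-1)r\ge(\frac{\gamma}{1+\eta}-1)(1+\eta)r$, the selected triples form a $\frac{\gamma}{1+\eta}$-fork at scale $(1+\eta)r$. This is a contradiction.
\end{proof}

\subsection{\fpt approximation algorithm for \divsup}\label{sec:main}

Fix lists $L_1,\dots,L_k$, a radius $r$, a target ratio $\rho$, and a learner for radius $r$ and margin $\eta$ with mistake bound $M$. The algorithm keeps a sequence $\tau_i$ for each list, and writes $H_i=H(\tau_i)\cap C$. For $x\in L_i$, the \emph{residue} of $x$ is
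\[
R_i(x)=\{c\in H_i:\ d(c,x)>\rho r\}.
\]
We call $x$ \emph{split for $i$} if $R_i(x)$ contains two clients at distance greater than $(\rho-1)r$. Algorithm~\ref{alg:search} starts with all sequences empty.

\begin{algorithm}[ht]
\caption{$\textsc{Search}(\tau_1,\dots,\tau_k)$}\label{alg:search}
\lIf{$|\tau_i|>M$ for some $i$}{\Return}
\If{some client $c$ lies in none of $H_1,\dots,H_k$\label{line:uncovered}}{
  fix one such $c$; for each $i\in[k]$, recurse with $\tau_i$ replaced by $\tau_ic$\;
  \Return\;
}
\ForEach{map $\pi\colon[k]\to[k]$}{
  look for a transversal $(x_1,\dots,x_k)$ with $d(c,x_{\pi(i)})\le\rho r$ for all $i$ and all $c\in R_i(x_i)$\label{line:dp}\;
  \lIf{one exists}{output it and stop}
}
\ForEach{$i\in[k]$}{
  $W_i\gets\emptyset$\;
  \While{some $x\in L_i$ is split for $i$ and has $d(x,c)\le(1+\eta)r$ for all $c\in W_i$\label{line:greedy}}{
    add to $W_i$ two clients $p,q\in R_i(x)$ with $d(p,q)>(\rho-1)r$\;
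  }
  for each $c\in W_i$, recurse with $\tau_i$ replaced by $\tau_ic$\;
}
\end{algorithm}

\begin{lemma}\label{lem:dp}
For a fixed map $\pi$, Line~\ref{line:dp} takes polynomial time. Any transversal that it finds has cost at most $\rho r$.
\end{lemma}

\begin{proof}
The condition for index $i$ involves only $x_i$ and $x_{\pi(i)}$, so it can be tabulated in polynomial time. Each weak component of the digraph with arcs $i\to\pi(i)$ contains exactly one directed cycle, possibly a loop. Different components are independent.

In each component, choose a vertex $i_0$ on the cycle and try every value of $x_{i_0}$. Once that value is fixed, the condition for $i_0$ only restricts the list of $\pi(i_0)$. The other arcs form a tree directed towards $i_0$. Process this tree from the leaves, keeping a value of a vertex only if every child has a compatible remaining value. This decides the component and recovers a solution.

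When Line~\ref{line:dp} is reached, every client $c$ lies in some $H_i$. Either $d(c,x_i)\le\rho r$, or $c\in R_i(x_i)$ and then $d(c,x_{\pi(i)})\le\rho r$.
\end{proof}

\begin{theorem}[Algorithm for \divsup]\label{thm:alg}
Let $\M$ be a stable class and let $0<\epsilon\le1$. There is a deterministic $(\varphi(\M)+\epsilon)$-approximation algorithm for \divsup on metrics in $\M$. With $s=k(\mu+1)$, it runs in time $2^{O(s\log s)}n^{O(1)}$, where the hidden constants depend on $\M$ and $\epsilon$. For $\ell_1$ metrics and for metrics of negative type, the running time is
\[
2^{O(s\log s+\epsilon^{-5}k\log(2k))}\,n^{O(1)}
\]
with absolute constants.
\end{theorem}

\begin{proof}
Write $\varphi=\varphi(\M)$. We may assume that $1/\epsilon$ is an integer. Fix a rational $\rho\in[\varphi+\epsilon/2,\varphi+\epsilon]$ and put $\eta=\epsilon/32$. Since $\rho\le4$,
\[
\frac{\rho}{(1+\eta)^2}\ge\rho-8\eta\ge\varphi+\frac\epsilon4 .
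\]
So there is an $N_0$ such that no member of $\M$ contains a $\frac{\rho}{(1+\eta)^2}$-fork of length $N_0$. Put $N=(2N_0+1)^{D(\eta)+1}$, and take a learner from Lemma~\ref{lem:learner}.

Compute the tuples of lists from Lemma~\ref{lem:lists}. If none has a transversal, the instance is infeasible. If all client--facility distances are zero, any transversal is optimal. Otherwise, let $\delta$ be the smallest positive client--facility distance. Run Algorithm~\ref{alg:search} for every tuple and every $r$ that is a positive client--facility distance or equals $\delta/5$. Return the best output.

\para{Running time analysis.} The successive triples $(x,p,q)$ chosen by the loop in Line~\ref{line:greedy} form a $\frac{\rho}{1+\eta}$-half-fork at scale $(1+\eta)r$. By Lemma~\ref{lem:half}, applied at that scale, the loop ends after fewer than $N$ rounds. Each call therefore makes at most $2kN$ recursive calls, and the depth is at most $kM+1$. By Lemma~\ref{lem:dp}, a call takes time $k^kn^{O(1)}$, in addition to evaluating the learner. This proves the first bound.

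For the two special classes, Lemma~\ref{lem:learner} gives a polynomial-time learner and allows $M,D(\eta)=O(\epsilon^{-2})$. Proposition~\ref{prop:values} allows $N_0=25/\epsilon$. Hence $\log N=O(\epsilon^{-3})$, which proves the second bound.

\para{Approximation guarantee.} Consider a run whose lists have a transversal $(x_1^*,\dots,x_k^*)$ of cost at most $r$. We show that this run produces an output. Suppose that it does not, so that the whole recursion tree is explored. Call a node \emph{truthful} if every $\tau_i$ is a mistake sequence for $x_i^*$. The root is truthful. Take a deepest truthful node. By the mistake bound, $|\tau_i|\le M$ for all $i$ at this node.

First, the test in Line~\ref{line:uncovered} fails at this node. Otherwise, the chosen client $c$ is near some $x_i^*$ and lies outside $H_i$. Appending it to $\tau_i$ gives a truthful child.

Second, no $x_i^*$ is split for $i$. Otherwise, since the loop in Line~\ref{line:greedy} ends, $x_i^*$ is far from some $c\in W_i\subseteq H_i$. Appending $c$ to $\tau_i$ again gives a truthful child.

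Now define $\pi$. If $R_i(x_i^*)$ is empty, let $\pi(i)=i$. Otherwise, pick $c\in R_i(x_i^*)$ and choose $\pi(i)$ with $d(c,x^*_{\pi(i)})\le r$. As $x_i^*$ is not split, every client in $R_i(x_i^*)$ is within $(\rho-1)r$ of $c$, and hence within $\rho r$ of $x^*_{\pi(i)}$. Thus $(x_1^*,\dots,x_k^*)$ satisfies Line~\ref{line:dp} for this $\pi$, and the node produces an output. This is a contradiction.

By Lemmas~\ref{lem:lists} and~\ref{lem:dp}, the output is feasible and has cost at most $\rho r$. If the optimum is positive, it is one of the radii tried. If it is zero, the run with $r=\delta/5$ gives cost less than $\delta$, and hence cost zero.
\end{proof}

The \emph{approximation threshold} of a class of metrics is the infimum of the ratios achievable for \divsup on that class by deterministic $\fpt(k+t)$ algorithms.

\begin{corollary}\label{cor:threshold}
Assume $\fpt\ne\wone$. Every stable additive class $\M$ has approximation threshold $\varphi(\M)$. The threshold is $9/5$ for metrics of negative type. It is $(29+8\sqrt2)/23$ for the $\ell_1$, Hamming, Kendall, footrule and Jaccard distances, when the number of coordinates or items is part of the input. The same values hold for \fairsup and \ksup with parameter $k$ alone.
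\end{corollary}

\begin{proof}
Theorems~\ref{thm:hard} and~\ref{thm:alg} give the general statement. They also cover \fairsup and \ksup, for which $\mu=1$. Proposition~\ref{prop:values} and Lemma~\ref{lem:learner} give the values for negative type, $\ell_1$ and Hamming.

The Kendall distance is the Hamming distance between vectors of pairwise comparisons. The footrule distance is the $\ell_1$ distance between vectors of positions. Conversely, let bit $j$ of a binary vector decide whether items $2j-1$ and $2j$ are swapped. This embeds the Hamming distance into both, with scale factors $1$ and $2$.

The Jaccard distance $|A\triangle B|/|A\cup B|$ between nonempty sets is the probability that they have different first elements in a random ordering. It is therefore an $\ell_1$ metric~\cite{Charikar02}. Conversely, view binary vectors of dimension $b$ as sets, and add $Kb$ common elements to all of them. Their Jaccard distances are then proportional to their Hamming distances up to a factor $1+1/K$. Taking $K$ to be a large constant transfers the hardness.
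\end{proof}

\begin{table}[ht]
\centering
\caption{Approximation thresholds of \divsup in $\fpt(k+t)$ time. Lower bounds assume $\fpt\ne\wone$.}\label{table:summary}
\smallskip
\begin{tabular}{lccc}
\toprule
Metrics & Earlier lower bound & Earlier upper bound & This paper\\
\midrule
Hamming and $\ell_1$ & $3/2$~\cite{Abbasi24} & $3$~\cite{GGT25} & $(29+8\sqrt2)/23$\\
Negative type & $3/2$~\cite{Abbasi24} & $3$~\cite{GGT25} & $9/5$\\
Stable additive class $\M$ & $3/2$~\cite{Abbasi24} & $3$~\cite{GGT25} & $\varphi(\M)$\\
General & $3$~\cite{GJ23} & $3$~\cite{GGT25} & ---\\
\bottomrule
\end{tabular}
\end{table}

\section{Limitations, future work and open problems}\label{sec:limitations}

\para{Limitations.} We determine each threshold as an infimum, and do not decide whether the ratio $\varphi(\M)$ itself is achievable. The dependence of the running time on $\epsilon$ is far from practical. The algorithm needs stability and the reduction needs additivity, so a class with only one of these properties receives only one of the two bounds.

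\para{Future directions.} The algorithm accesses the geometry only through distances and a learner. Better learners would directly give smaller search trees. It would also be interesting to know whether the fork constant is the threshold of every additive class, stable or not.

\para{Open problems.} Thejaswi et al.~\cite{TGOG24} asked for an $\fpt(k+t)$ $2$-approximation for \divcen. On metrics of negative type, Theorem~\ref{thm:alg} gives the better ratio $9/5+\epsilon$. Our reduction, however, relies on facilities that need not be served as clients. For \divcen in $\ell_1$, the threshold remains between $3/2$ and $(29+8\sqrt2)/23$.

\section{Conclusions}\label{sec:conclusions}

Assuming $\fpt\ne\wone$, the parameterized approximability of diversity-aware $k$-supplier on a stable additive class is determined by its fork constant. This constant is $(29+8\sqrt2)/23$ for $\ell_1$ metrics and $9/5$ for metrics of negative type. Our lower bounds use no groups, while our algorithm meets arbitrary lower and upper bounds on intersecting groups. On these classes, diversity requirements therefore leave the $\fpt(k+t)$ approximation threshold unchanged.

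\begin{thebibliography}{99}
\small
\bibitem{Abbasi23} F.~Abbasi, S.~Banerjee, J.~Byrka, P.~Chalermsook, A.~Gadekar, K.~Khodamoradi, D.~Marx, R.~Sharma, and J.~Spoerhase. Parameterized approximation schemes for clustering with general norm objectives. In \emph{FOCS}, 2023.
\bibitem{Abbasi24} F.~Abbasi, S.~Banerjee, J.~Byrka, P.~Chalermsook, A.~Gadekar, K.~Khodamoradi, D.~Marx, R.~Sharma, and J.~Spoerhase. Parameterized approximation for robust clustering in discrete geometric spaces. In \emph{ICALP}, 2024. arXiv:2305.07316.
\bibitem{AYZ95} N.~Alon, R.~Yuster, and U.~Zwick. Color-coding. \emph{Journal of the ACM}, 1995.
\bibitem{BHI02} M.~B\u{a}doiu, S.~Har-Peled, and P.~Indyk. Approximate clustering via core-sets. In \emph{STOC}, 2002.
\bibitem{Charikar02} M.~Charikar. Similarity estimation techniques from rounding algorithms. In \emph{STOC}, 2002.
\bibitem{Cygan15} M.~Cygan, F.~V. Fomin, {\L}.~Kowalik, D.~Lokshtanov, D.~Marx, M.~Pilipczuk, M.~Pilipczuk, and S.~Saurabh. \emph{Parameterized Algorithms}. Springer, 2015.
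\bibitem{DL97} M.~Deza and M.~Laurent. \emph{Geometry of Cuts and Metrics}. Springer, 1997.
\bibitem{FPST19} G.~Fabia\'nski, M.~Pilipczuk, S.~Siebertz, and S.~Toru\'nczyk. Progressive algorithms for domination and independence. In \emph{STACS}, 2019.
\bibitem{GGT25} A.~Gadekar, A.~Gionis, and S.~Thejaswi. Fair clustering for data summarization: improved approximation algorithms and complexity insights. In \emph{The Web Conference}, 2025.
\bibitem{GJ23} D.~Goyal and R.~Jaiswal. Tight FPT approximation for constrained $k$-center and $k$-supplier. \emph{Theoretical Computer Science}, 2023.
\bibitem{HS86} D.~S. Hochbaum and D.~B. Shmoys. A unified approach to approximation algorithms for bottleneck problems. \emph{Journal of the ACM}, 1986.
\bibitem{KM81} J.-L. Krivine and B.~Maurey. Espaces de Banach stables. \emph{Israel Journal of Mathematics}, 1981.
\bibitem{Lin26} Z.~Lin, C.~Jia, L.~Guo, and C.~Chen. Parameterized and streaming algorithms for Euclidean fair $k$-center clustering. arXiv:2609.06384, 2026.
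\bibitem{Littlestone88} N.~Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. \emph{Machine Learning}, 1988.
\bibitem{MS14} M.~Malliaris and S.~Shelah. Regularity lemmas for stable graphs. \emph{Transactions of the AMS}, 2014.
\bibitem{NSS20} V.~Nagarajan, B.~Schieber, and H.~Shachnai. The Euclidean $k$-supplier problem. \emph{Mathematics of Operations Research}, 2020.
\bibitem{NSS95} M.~Naor, L.~J. Schulman, and A.~Srinivasan. Splitters and near-optimal derandomization. In \emph{FOCS}, 1995.
\bibitem{Novikoff62} A.~B.~J. Novikoff. On convergence proofs on perceptrons. In \emph{Symposium on the Mathematical Theory of Automata}, 1962.
\bibitem{TGOG24} S.~Thejaswi, A.~Gadekar, B.~Ordozgoiti, and A.~Gionis. Diversity-aware clustering: computational complexity and approximation algorithms. arXiv preprint, 2024.
\bibitem{TGOO22} S.~Thejaswi, A.~Gadekar, B.~Ordozgoiti, and M.~Osadnik. Clustering with fair-center representation: parameterized approximation algorithms and heuristics. In \emph{KDD}, 2022.
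\bibitem{TOG21} S.~Thejaswi, B.~Ordozgoiti, and A.~Gionis. Diversity-aware $k$-median: clustering with fair center representation. In \emph{ECML-PKDD}, 2021.
\bibitem{Zhang24} Z.~Zhang et al. Parameterized approximation schemes for fair-range clustering. In \emph{NeurIPS}, 2024.
\end{thebibliography}

\appendix
\section{Proof of Lemma~\ref{lem:explicit}}\label{app:explicit}

We show that nine fixed rational numbers describe suitable forks of all lengths. The reduction can then treat these numbers as constants.

Call a metric on the symbols $\{a_u,p_u,q_u:u\in[N]\}$ \emph{homogeneous} if it is invariant under permutations of $[N]$. For $N\ge2$, it is described by a vector in $\mathbb R^9$. Three entries give the distances between symbols with equal indices, and six give the distances between symbols with different indices.

Fix $\rho'$ with $\rho<\rho'<\varphi(\M)$. For each $N\ge3$, take a $\rho'$-fork of length $N$ in a member of $\M$. Pull the metric back to the symbols, scale it so that $r=1$, and average it over all permutations of $[N]$. The result is a homogeneous member of $\M$. It is still a $\rho'$-fork, because (F1)--(F3) are linear inequalities in the distances. Its vector $z_N$ lies in $[0,3]^9$. Along a subsequence, $z_N$ converges to a vector $z$ that satisfies the same inequalities.

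Let $K\subseteq\mathbb R^9$ be the convex cone of vectors that describe an $\ell_1$ metric for every $N$. We claim that $K$ has nonempty interior. Draw triples of bits $(a_u,p_u,q_u)$ independently for each $u$, from a common distribution on $\{0,1\}^3$. The probability that two symbols receive different bits is a homogeneous $\ell_1$ metric. Let $m_a,m_p,m_q$ be the means of the three bits, and let $e_{ap},e_{aq},e_{pq}$ be their pairwise disagreement probabilities. The nine entries of the metric are
\[
e_{ap},\quad e_{aq},\quad e_{pq},\qquad\text{and}\qquad m_X+m_Y-2m_Xm_Y
\]
for the six unordered pairs of letters $X,Y\in\{a,p,q\}$, with repetition.

Up to affine changes, the six parameters are the Fourier coefficients of degrees one and two of the distribution. They can therefore be varied independently near the uniform distribution. The nine entries are linearly independent polynomials in these parameters, because each contains a monomial that appears in no other. So no nonzero linear functional vanishes on $K$. A convex cone that spans $\mathbb R^9$ has nonempty interior, which proves the claim.

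The interior of $K$ is an open cone, so there are rational vectors $z'\in z+\operatorname{int}K$ arbitrarily close to $z$. For any such $z'$, we have $z'-z_N\in K$ for all large $N$ in the subsequence. As $\M$ is additive and contains all $\ell_1$ metrics, $z'=z_N+(z'-z_N)$ describes a member of $\M$ for these $N$. By restriction, it does so for every $N$.

Finally, average this metric with its image under the exchange of the letters $p$ and $q$. All distances in (F3) now have a common rational value $r$. If $\|z'-z\|_\infty\le\theta$, then $r\le1+\theta$, the distances in (F1) are at least $\rho'-\theta$, and those in (F2) are at least $\rho'-1-\theta$. The triangle inequality gives $3r\ge\rho'-\theta$. For small enough $\theta$, we therefore have $r>0$ and obtain a $\rho$-fork at scale $r$, with equality in (F3), for every $N$. \qed

\end{document}
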